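# Exact Approximation Thresholds for Information Freshness with Periodic Buffered Sources under General Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless network whose sources feed FIFO queues must decide when updates are generated and when links transmit. The separation principle policy (SPP) of Talak, Karaman and Modiano makes these two decisions separately. We ask whether any efficient joint design has a better worst-case guarantee. For periodic sources and arbitrary, explicitly listed activation sets, we show that the guarantee of the SPP is the exact approximation threshold. The SPP is within a factor $3.146\ldots$ of the optimal peak age and $4.505\ldots$ of the optimal average age, where the optimum is over all periods, phases and queue-aware schedules. Approximating either optimum within a smaller constant is NP-hard, even with equal weights and error-free channels. For Bernoulli sources and open-loop schedules, we show that the threshold for peak age is $24-16\sqrt2$, and that the SPP attains it up to an additive constant.

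## I. Introduction

Sensors and controllers often sample on a timer and pass each sample to a first-in-first-out (FIFO) queue that they cannot edit. The age of information at the destination then depends on two protocol layers. One sets the generation times, and the other schedules the interfering links.

Talak, Karaman and Modiano [1] proposed to decouple these layers. Their *separation principle policy* (SPP) draws a random activation set in each slot, using the distribution that would minimize peak age if fresh packets were always available. Each source then generates at a fixed fraction of its service rate. They showed that this is nearly optimal among designs with a stationary scheduler, and within a constant factor when the scheduler is unrestricted.

The constant factors come from a comparison with sources that never queue, so one would expect a joint design to improve on them. A joint design can watch the queues, space the activations evenly, and generate each packet just before its link is activated. We ask whether an efficient algorithm can turn this freedom into a better guarantee.

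For periodic sources under general interference, with the activation sets listed in the input, the guarantees of the SPP turn out to be the exact approximation thresholds. They are the roots above $1$ of
$$C-\ln C=2\quad\text{(peak age)},\qquad C-\ln C=3\quad\text{(average age)}.$$
Without any complexity assumption, we also construct error-free networks on which the SPP is within $1+\epsilon$ of the best periodic design. For Bernoulli sources we determine the peak age threshold among open-loop schedules. Table I summarizes the results.

**Table I.** Factors attained by the SPP and NP-hard to improve. The last row allows a constant additive error.

| Generation | Metric | Competing schedules | SPP load | Threshold |
|---|---|---|---|---|
| Periodic | Peak age | All | $0.595$ | $3.146$ |
| Periodic | Average age | All | $0.517$ | $4.505$ |
| Bernoulli | Peak age | Open-loop | $1/2$ | $24-16\sqrt2\approx1.373$ |

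The main difficulty is that each link can fit its period and phase to the schedule. It is therefore not enough to show that a typical link receives random-looking service. In fact, such fitting beats the bound of the SPP when channels are error-free and all links have the same small activation frequency (Theorem 3). Our hard networks make every activation set serve links at many time scales, and we prove that no schedule helps at more than a small fraction of them.

### A. Literature Survey

Age in the D/M/1 queue was analyzed in [2]. Our upper bound for periodic sources is that of [1], with the periods rounded to integers. Table I of [1] lists the peak age factor as $2.15$, but the expression it is computed from evaluates to $3.146$.

Later work gave guarantees for sources that always have fresh packets [3], for prescribed Bernoulli rates on a single shared channel [4], and developed cyclic schedules [5]. Minimizing age for a finite batch of packets is NP-hard [6], [7]. The largest weighted gap between activations in a general set system is studied in [8]. We know of no earlier inapproximability result for the joint design problem of [1].

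Our reduction builds on Feige's partition systems [9], which also give tight hardness for min-sum set cover [10]. The multi-party Label Cover construction and the comparison with Poisson variables in the convex order follow work on concave coverage [11], [12]. In those problems an element cannot adapt its cost function to the solution. Selecting a scale through a bounded monotone potential is a standard regularity argument; see, for example, the local repetition lemma of [13]. We apply it to a reduction that shares its sets across scales, and obtain a bound that survives the adaptation of each link.

### B. Organization

Section II gives the model. Section III states the thresholds for periodic sources, and Section IV proves hardness. Section V treats Bernoulli sources, and Section VI concludes. Longer proofs are in the Appendix.

## II. System Model

We use the model of [1]. Time is slotted, and $E$ is a set of links with weights $w_e>0$ that sum to one. The input lists a family of subsets of $E$ whose union is $E$. A set of links can be activated together if it lies in a listed set. An activation of link $e$ succeeds with probability $\gamma_e>0$, independently across links and slots. All input numbers are rational.

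Each link has an initially empty FIFO queue. A packet generated in slot $g$ can be sent from slot $g+1$ onward, and a successful activation delivers one waiting packet. Let $Q_e(t)$ count the packets generated, but not delivered, before slot $t$.

The age $A_e(t)$ is $t$ minus the generation time of the last packet delivered before slot $t$. The average age of a link is the expected limsup of the time average of $A_e(t)$. Its peak age is defined in the same way, averaging over delivery slots only. We write $A^{\rm ave}$ and $A^{\rm p}$ for the weighted sums over links.

### A. Scheduling Policies

A scheduling policy may use the whole past, including ages and queue lengths, but not the current channel states. It is *open-loop* if its activations are independent of the channel states and of the random generation times. It is *stationary* if it draws its activation sets i.i.d.

Let $\mathcal F$ be the convex hull of the indicator vectors of feasible sets, and put
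$$\Omega(\mathbf f)=\sum_{e}\frac{w_e}{\gamma_ef_e},\qquad \Omega^*=\min_{\mathbf f\in\mathcal F}\Omega(\mathbf f).$$
By [1, Theorem 1], $\Omega^*$ is the optimal peak age when fresh packets are always available.

### B. Rate Control

A *periodic* source generates in slots $\phi_e+kD_e$, $k\ge0$, for integers $0\le\phi_e<D_e$. Its rate is $\lambda_e=1/D_e$. A *Bernoulli* source generates in each slot with probability $\lambda_e$, independently across slots and sources. A *design* consists of these parameters and a scheduling policy.

Let $\bar Q_e=\mathbb E[\limsup_T\frac1T\sum_{t<T}Q_e(t)]$. For $\kappa\in\{1,\frac12\}$ define
$$V_\kappa=\sum_e \frac{w_e}{\lambda_e}\,(\kappa+\bar Q_e).$$
This quantity lets us treat both metrics together.

> **Lemma 1.** For periodic or Bernoulli sources, $A^{\rm p}=V_1$. For periodic sources, $A^{\rm ave}=V_{1/2}+\frac12$. Every design satisfies $V_\kappa\ge\kappa\Omega^*+1$.

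*Proof.* See Appendix A. ∎

## III. Performance Bounds with Periodic Updates

For $z>1$, let $\sigma(z)$ be the positive root of $\sigma=1-e^{-z\sigma}$. It increases with $z$. The D/M/1 queue with inter-arrival time $z$ and unit service rate has mean system time $1/\sigma(z)$. By [1, Lemmas 2 and 4], a source of period $D$, served in each slot independently with probability $\mu>1/D$, has mean system time
$$D\bar Q\le\frac1{\mu\,\sigma(\mu D)}.\tag{1}$$

Let $C_\kappa>1$ solve $C-\ln C=1+1/\kappa$, and put $c_\kappa=\kappa C_\kappa$. Thus $C_1=3.146\ldots$ and $C_{1/2}=4.505\ldots$. We have
$$\min_{z>1}\Big(\kappa z+\frac1{\sigma(z)}\Big)=c_\kappa.\tag{2}$$
Indeed, the substitution $u=z\sigma(z)$ turns the objective into $(\kappa u+1)/(1-e^{-u})$ on $u>0$. This is minimized where $e^u=1+u+1/\kappa$, and its value there is $\kappa e^u$. Let $z_\kappa$ be the minimizer in (2).

> **Separation principle policy [1], with integer periods.**
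> 1. By convex programming, find a stationary policy whose frequencies satisfy $\Omega(\mathbf f)\le\Omega^*+\frac14$. Put $\mu_e=\gamma_ef_e$.
> 2. Give link $e$ an integer period in $[z_\kappa/\mu_e,\ z_\kappa/\mu_e+2]$ and any phase.

Both steps take polynomial time. We use $\kappa=1$ for peak age and $\kappa=\frac12$ for average age.

> **Theorem 1.** The SPP is within a factor $C_1$ of the optimal peak age, and within a factor $C_{1/2}$ of the optimal average age, over all periodic designs.

*Proof.* By (1) and (2), the SPP has
$$V_\kappa\le c_\kappa\Omega(\mathbf f)+2\kappa\le c_\kappa\Omega^*+C_\kappa=C_\kappa(\kappa\Omega^*+1),\tag{3}$$
because $c_\kappa/4+2\kappa\le C_\kappa$. Now apply Lemma 1. ∎

Our main result shows that these factors cannot be lowered.

> **Theorem 2.** Fix $\epsilon>0$. Given a network with equal weights and all $\gamma_e=1$, and a number $\Lambda\ge1/\epsilon$, it is NP-hard to distinguish the following cases:
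> 1. Some periodic design has $V_\kappa\le(\kappa+\epsilon)\Lambda$ for both $\kappa$.
> 2. Every periodic design has $V_\kappa\ge(c_\kappa-\epsilon)\Lambda$ for both $\kappa$.

The proof is in Section IV. With Lemma 1, it gives the following.

> **Corollary 1.** Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the optimal peak age of periodic designs within a constant below $C_1$, or their optimal average age within a constant below $C_{1/2}$. This remains true if a fixed additive error is allowed.

The proof also covers schedulers that never report their long-run cost. Case 2 will hold for the running cost $\sum_ew_eD_e(\kappa+Q_e(t))$, averaged over each frame of a certain polynomial length. Suppose a deterministic algorithm uses polynomial time for setup and for each slot, and that its average running cost beats the threshold on all horizons beyond a polynomial bound. Simulating it would then distinguish the two cases. A bound on the horizon is needed here, since a long-run average ignores any finite initial search.

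## IV. Hardness of Minimizing Age

We first bound the cost of one link whose source is chosen after its service is known. We then construct a network in which most links are in this position.

### A. A Single Link

Fix positive integers $H,b,N$, with $L=Hb<N$. Consider a *window* of $N$ equal *blocks*. Suppose a link generates $a_i$ packets and is activated at most $S_i$ times in block $i$. For $i>L$, its queue length throughout block $i$ is at least
$$q_i(\mathbf a,\mathbf S)=\max_{i-L\le h<i}\big(a_h+\dots+a_{i-1}-S_h-\dots-S_i\big)^+.$$
Its average queue length over the window is therefore at least
$$F(\mathbf a,\mathbf S)=\frac1N\sum_{i=L+1}^Nq_i(\mathbf a,\mathbf S).\tag{4}$$

Rescale time so that block $i$ is $[(i-1)/b,\,i/b)$. Let $a_i(\tau,\phi)$ count the points of $\phi+\tau\mathbb Z$ in this block, and define
$$G_\kappa(\mathbf S)=\inf_{\tau>0,\ \phi\in\mathbb R}\ \tau\big(\kappa+F(\mathbf a(\tau,\phi),\mathbf S)\big).$$
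The infimum allows the period and phase to depend on all of $\mathbf S$.

> **Lemma 2.** Fix $\epsilon\in(0,1)$. If $H$, then $b$, and then $N$ are chosen large enough, the pair $(G,c)=(G_\kappa,c_\kappa)$ has the following property. For every $r\in[0,2]$, and all independent nonnegative integer variables $S_1,\dots,S_N$ with $\mathbb E S_i\le r/b$,
> $$\mathbf P\big[G(\mathbf S)\ge c(2-r)-\epsilon\big]\ge1-\epsilon.\tag{5}$$

*Proof.* For a fixed source we compare with the D/M/1 queue. Concentration then handles all periodic sources at once. See Appendix B. ∎

### B. The Network

A *Label Cover game* is a biregular bipartite graph on $\mathcal U\cup\mathcal V$, with finite alphabets $\Sigma_{\mathcal U},\Sigma_{\mathcal V}$ and a map $p_{uv}:\Sigma_{\mathcal U}\to\Sigma_{\mathcal V}$ for each edge. Its value is the largest fraction of edges with $p_{uv}(x_u)=y_v$, over all labelings $(x_u),(y_v)$. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish value $1$ from value at most $\delta$ [14], [15]; see [9] for the regular form.

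Fix $\epsilon$, and take $H,b,N$ from Lemma 2 for both $\kappa$, with $b\ge1/\epsilon$. Define the constants
$$J=\lceil(4N/\epsilon)^2\rceil,\qquad s_j=bN^{j-1}\ \ (1\le j\le J),\qquad K=s_J,$$
$$R=N^J/\epsilon,\qquad \delta=\epsilon/(KR)^2.$$
Given a game with $\mathcal U=\{0,\dots,n-1\}$, put
$$P_j=ns_j,\qquad \Lambda=\frac{J}{\sum_j1/P_j}\ge bn.$$

A *cell* is a tuple $\omega=(v;u_0,\dots,u_{K-1})$, in which $v\in\mathcal V$ and the $u_\ell$ are neighbors of $v$, not necessarily distinct. In a uniform cell, each $u_\ell$ is uniform on $\mathcal U$, and the $u_\ell$ are independent given $v$.

The links of *scale* $j$ are the triples $(\omega,j,\psi)$, where $\psi:\Sigma_{\mathcal V}\to\mathbb Z_{s_j}$ is any map. We take $(K/s_j)^{|\Sigma_{\mathcal V}|+1}$ copies of each triple. All links have equal weights and error-free channels. The number of links of scale $j$ is proportional to $1/s_j$, so their total weight is $\Lambda/(JP_j)$.

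For each $0\le\ell<K$, $u\in\mathcal U$ and $x\in\Sigma_{\mathcal U}$, we list the activation set
$$m(\ell,u,x)=\big\{(\omega,j,\psi):\ u_\ell=u,\ \ \psi(p_{uv}(x))\equiv\ell \pmod{s_j}\big\},\tag{6}$$
including all copies. The network has polynomial size.

Divide time into *frames* of $nN^J$ slots. At scale $j$, divide each frame into windows of $nN^j$ slots, and each window into $N$ blocks of $P_j/b$ slots. A window at scale $j$ is thus a block at scale $j+1$.

> **Lemma 3.** Suppose the game has value at most $\delta$. Fix any sequence of sets (6) that fills a frame. Choose uniformly a cell $\omega$, a scale $j$, a window of that scale, and a map $\psi$. Let $S_i$ count the activations of link $(\omega,j,\psi)$ in block $i$ of the window. If $G\ge0$ and $c\ge1$ have property (5), then
> $$\mathbb E\,G(\mathbf S)\ge c(1-9\epsilon).$$

*Proof.* Two telescoping sums show that, at most scales, $\mathbf S$ is close to a vector of the kind allowed in (5). See Appendix C. ∎

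### C. Proof of Theorem 2

Suppose first that a labeling $(x_u),(y_v)$ satisfies every edge. Call slots $kn,\dots,kn+n-1$ *round* $k$. In slot $kn+u$, activate $m(k\bmod K,\,u,\,x_u)$.

Since $s_j$ divides $K$, link $(\omega,j,\psi)$ is activated exactly once in each round $k\equiv\psi(y_v)\pmod{s_j}$. Give it period $P_j$, and let it generate in the slot before each such round. Every packet then has system time at most $n$, so
$$V_\kappa\le\kappa\Lambda+n\le(\kappa+\epsilon)\Lambda.$$
In particular, if some link lies in no listed set, the game cannot have value $1$ and can be rejected at once.

Now suppose the game has value at most $\delta$. Fix any periodic design, any sample path and any frame. For the purpose of counting activations, enlarge each activated set to a listed set.

Consider a link of scale $j$ and period $D$, and put $\tau=D/P_j$. By (4), the average of $D(\kappa+Q(t))$ over any of its windows is at least $P_jG_\kappa(\mathbf S)$. Scale $j$ has weight $\Lambda/(JP_j)$, so Lemmas 2 and 3 give
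$$\frac1{nN^J}\sum_{t\in\text{frame}}\ \sum_ew_eD_e\big(\kappa+Q_e(t)\big)\ \ge\ \Lambda\,\mathbb E\,G_\kappa(\mathbf S)\ \ge\ c_\kappa(1-9\epsilon)\Lambda.\tag{7}$$
Averaging over frames gives the same lower bound on $V_\kappa$. Replacing $\epsilon$ by $\epsilon/30$ completes the proof. ∎

The construction also has an unconditional consequence.

> **Corollary 2.** For every $\epsilon>0$ there is a network with equal weights and error-free channels on which the SPP is within a factor $1+\epsilon$ of the best periodic design, for each metric. On this network, every periodic design has $A^{\rm p}\ge(C_1-\epsilon)\Omega^*$.

*Proof.* Take a prime $n\ge2/\delta^2$. Use the complete bipartite graph, with both sides and both alphabets equal to $\mathbb F_n$, and $p_{uv}(x)=x+uv$. By Cauchy–Schwarz, the square of the value of a labeling is at most
$$\mathbf P[x_u+uv=x_{u'}+u'v]\le2/n,$$
where $u,u',v$ are independent and uniform. Hence (7) holds.

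For a uniform triple $(\ell,u,x)$, the projection $p_{uv}(x)$ is uniform and independent of $(\ell,u)$. Each link of scale $j$ is therefore activated with probability $1/P_j$, which gives $\Omega^*\le\Lambda$. Compare (3) with (7), use $\Lambda\ge1/\epsilon$, and rescale $\epsilon$. ∎

### D. Networks with One Time Scale

The next result explains why the construction uses many scales.

> **Theorem 3.** There are absolute constants $\beta>0$ and $B$ with the following property. If all $\gamma_e=1$ and some stationary policy activates every link with the same probability $\mu$, then for each $\kappa$ a randomized construction gives a periodic design with
> $$\mathbb E\,V_\kappa\le(c_\kappa-\beta)/\mu+B.$$

*Proof.* We repeat a small part of the random schedule, and let the links it serves synchronize with it. See Appendix D. ∎

If that stationary policy attains $\Omega^*$, then $\Omega^*=1/\mu$. For small $\mu$, Theorem 3 and Lemma 1 then give a factor strictly below $C_\kappa$.

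## V. Bernoulli Generation of Update Packets

A Bernoulli source has no phase to adjust, but it still benefits from evenly spaced activations. Let $A^{{\rm p}*}_{\mathcal{OB}}$ be the optimal peak age over all Bernoulli rates and all open-loop schedules. The SPP of [1] uses the stationary policy of Section III with $\lambda_e=\mu_e/2$.

> **Theorem 4.** The SPP with Bernoulli generation satisfies
> $$A^{\rm p}\le(24-16\sqrt2)\,A^{{\rm p}*}_{\mathcal{OB}}+2.$$
> Approximating $A^{{\rm p}*}_{\mathcal{OB}}$ within any smaller constant factor is NP-hard, even with equal weights, error-free channels and a fixed additive error.

*Proof.* See Appendix E. ∎

## VI. Conclusion

For periodic buffered sources under explicitly listed interference constraints, the SPP attains the exact approximation thresholds for both peak and average age. For Bernoulli sources it attains the peak age threshold among open-loop schedules, up to an additive constant.

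The reduction uses general activation sets and very widely spread activation frequencies. It does not give hardness for single-hop interference or $K$-link networks. For Bernoulli sources, we do not determine the threshold for average age or for queue-aware scheduling.

## Appendix

### A. Proof of Lemma 1

Fix a link, and let $g_i$ and $d_i$ be the generation and delivery slots of packet $i$. The $i$th peak is $(g_i-g_{i-1})+(d_i-g_i)$, and $g_k/k\to1/\lambda$ almost surely. Also,
$$\sum_{t\le g_k}Q(t)\le\sum_{i\le k}(d_i-g_i)\le\sum_{t\le d_k}Q(t).\tag{8}$$
If the time averages of $Q$ are unbounded, the peak age is infinite.

Otherwise $Q(t)=o(t)$, because $Q$ rises by at most one per slot and so $Q(T)^2/2\le\sum_{t\le T}Q(t)$. It follows that $d_k/g_k\to1$, and (8) gives $A^{\rm p}=V_1$.

For a periodic source, after the first delivery we have $A(t)=t-g(t)+DQ(t)$, where $g(t)$ is the last generation slot before $t$. The time average of $t-g(t)$ is $(D+1)/2$. This proves the formula for $A^{\rm ave}$.

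Finally, suppose $V_\kappa$ is finite. Then $Q_e(t)=o(t)$, so link $e$ delivers at rate $\lambda_e$. By the strong law for bounded martingale differences, $\lambda_e\le\gamma_ef_e$ for every limit point $\mathbf f\in\mathcal F$ of the empirical activation frequencies. Hence $\sum_ew_e/\lambda_e\ge\Omega^*$. Every packet is counted in the queue for at least one slot, so $\bar Q_e\ge\lambda_e$. ∎

### B. Proof of Lemma 2

Write $c=c_\kappa$, and assume $H\ge30$, $b\ge4$ and $N\ge5L$. We use McDiarmid's inequality [17]: if changing any one of $N$ independent arguments changes a function by at most $\alpha/N$, then it falls more than $s$ below its mean with probability at most $e^{-2s^2N/\alpha^2}$.

**Step 1: Extreme periods.** If $\tau>10$, then $\tau\kappa>2c$, and there is nothing to prove. If $\tau<1/4$, taking $h=i-L$ gives
$$\tau q_i\ge\Big(H-1-\tfrac14(S_{i-L}+\dots+S_i)\Big)^+.\tag{9}$$
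Let $F_0(\mathbf S)$ be $1/N$ times the sum of the right side over $i>L$. Then $\mathbb EF_0\ge\frac45(H/2-2)\ge10.4$. Changing one $S_i$ changes $F_0$ by at most $H(L+1)/N$.

Thus $F_0\ge10>2c$ with probability tending to one as $N\to\infty$. This covers all $\tau<1/4$ at once. From now on, $\tau\in[\frac14,10]$.

**Step 2: The limiting queue.** Let $Z$ be a unit-rate Poisson process, and let $\xi$ be an independent uniform variable on $(0,1)$. Put $\Gamma_k=k-1+\xi$ and
$$\rho_M(z)=\mathbb E\max_{1\le k\le M}\big(k-Z(z\Gamma_k)\big)^+.$$
By bounded convergence, $\rho_M$ is continuous on $z\ge0$.

By Loynes' construction [16], $\rho_M(z)$ increases as $M\to\infty$ to the time-average number of packets in a D/M/1 queue. This limit is $1/(z\sigma(z))$ for $z>1$, and is infinite for $z\le1$. With $z=r\tau$, the limit of $\tau(\kappa+\rho_M(r\tau))$ is therefore either infinite or equal to
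$$\frac{\kappa z+1/\sigma(z)}r\ge\frac cr\ge c(2-r).$$
By compactness and monotonicity, we can fix $M$, depending only on $\epsilon$, such that
$$\tau\big(\kappa+\rho_M(r\tau)\big)>c(2-r)-\epsilon/3\qquad\text{on }[\tfrac14,10]\times[0,2].\tag{10}$$

**Step 3: The mean for a fixed source.** Fix $\mathbf a=\mathbf a(\tau,\phi)$. The function $F$ is convex and nonincreasing in each $S_i$. Every such function $\chi$ satisfies
$$\chi(s)\ge\chi(0)-s\big(\chi(0)-\chi(1)\big),\qquad s=0,1,2,\dots$$
Replacing one coordinate at a time gives $\mathbb EF(\mathbf a,\mathbf S)\ge\mathbb EF(\mathbf a,\mathbf Y)$, where the $Y_i$ are i.i.d. Bernoulli with mean $r/b$.

Couple $\mathbf Y$ with a Poisson process $\Pi$ of rate $r$, so that each $Y_i$ differs from the count of $\Pi$ in block $i$ with probability at most $(r/b)^2$. Choose an independent uniform time $x\in[H,N/b)$, and let $i$ be its block. Then $\mathbb E q_i(\mathbf a,\mathbf Y)=\mathbb EF(\mathbf a,\mathbf Y)$.

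Let $g_1>g_2>\cdots$ be the generation times before $x$, and define
$$X=\max_{1\le k\le M}\big(k-\Pi[g_k,x)\big)^+\le M.$$
The law of $x-g_1$ is within total variation distance $10/(N/b-H)$ of the uniform law on $(0,\tau]$. Hence $\mathbb EX\to\rho_M(r\tau)$ uniformly as $N\to\infty$.

Taking $h$ to be the block of $g_k$ shows that $q_i(\mathbf a,\mathbf Y)\ge X$, unless one of the following events occurs.

1. We have $g_M<x-H$. By Markov's inequality, this has probability at most $10M/H$.
2. The coupling fails in one of the blocks $i-L,\dots,i$. This has probability at most $4(L+1)/b^2$.
3. Block $i$ contains a generation time. This has probability at most $4/b+1/(N-L)$.
4. The process $\Pi$ has a point in block $i$, or in a block containing one of $g_1,\dots,g_M$. This has probability at most $2(M+1)/b$.

Choosing $H$, then $b$, and then $N$ large gives, uniformly in $r,\tau,\phi$,
$$\mathbb EF(\mathbf a,\mathbf S)\ge\rho_M(r\tau)-\epsilon/30.\tag{11}$$

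**Step 4: All sources at once.** Since $\tau\ge1/b$, we have $a_i\le1$ and $0\le q_i\le L$. Changing one $S_i$ changes $F$ by at most $L(L+1)/N$. For fixed $\mathbf a$, the probability that $F<\mathbb EF-\epsilon/30$ is therefore exponentially small in $N$.

We may take $0\le\phi<\tau$. Then $\mathbf a$ is determined by the signs of $\phi+k\tau-i/b$ for $0\le i,k\le N$. These expressions define $O(N^2)$ lines in the $(\tau,\phi)$ plane, so only $O(N^4)$ vectors $\mathbf a$ occur.

By a union bound, with probability tending to one, $F\ge\mathbb EF-\epsilon/30$ for all of them. Combining this with (10), (11) and $\tau\le10$ proves (5). ∎

### C. Proof of Lemma 3

A slot that uses $m(\ell,u,x)$ *touches* the cell $\omega=(v;u_0,\dots,u_{K-1})$ if $u_\ell=u$. Such a touch has *index* $\ell$ and *color* $p_{uv}(x)$. Each slot touches a uniform cell with probability $1/n$, so the expected number of touches in the frame is $N^J$.

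**Step 1: Colors determine indices.** Call a cell *bad* if two of its touches have the same color and different indices. Let $X_\ell(u)$ be the set of labels $x$ used with $(\ell,u)$ in the frame. By Markov's inequality, all the lists $X_\ell(u_\ell)$ have size at most $R$, except with probability $\epsilon$.

Fix $\ell\ne\ell'$. Let $\zeta$ be the probability that $X_\ell(u_\ell)$ and $X_{\ell'}(u_{\ell'})$ both have size at most $R$ and contain labels with the same projection.

Label each $u$ uniformly from $X_\ell(u)$. For each $v$, choose a uniform neighbor $u'$, and project a uniform label from $X_{\ell'}(u')$. Use arbitrary labels when a list is empty. This labeling has expected value at least $\zeta/R^2$, so $\zeta\le R^2\delta$. Therefore
$$\mathbf P[\omega\text{ is bad}]\le\epsilon+K^2R^2\delta=2\epsilon.\tag{12}$$

**Step 2: Few colors occur in two blocks.** Call a color *shared* in a window if it occurs in at least two of its blocks. Let $\nu$ be the number of shared colors in the chosen window.

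For a fixed cell, partition the frame into intervals of $nN^{j-1}$ slots, where $1\le j\le J+1$. Let $d_j$ be the sum, over these intervals, of the number of distinct colors in each. The numbers of shared colors in the windows of scale $j$ add up to at most $d_j-d_{j+1}$.

These differences sum to at most $d_1$, and $\mathbb Ed_1\le N^J$. There are $N^{J-j}$ windows at scale $j$, and $N^{J-j}s_j=bN^{J-1}$. Hence
$$\mathbb E\Big[\frac{\nu}{s_j}\Big]\le\frac{N^J}{J\,bN^{J-1}}=\frac N{bJ}.\tag{13}$$

**Step 3: Touches are evenly spread.** Define the *density* of an interval as $n$ times the fraction of its slots that touch the cell. Every interval has expected density one. Let $r_i$ be the density of block $i$, and let $r=\frac1N\sum_ir_i$ be the density of the window. Put
$$\Delta=\sqrt r-\frac1N\sum_i\sqrt{r_i}\ \ge0.$$
The averages of $\Delta$ over windows telescope when summed over scales. Their sum is at most the square root of the density of the frame. Thus $\mathbb E\Delta\le1/J$.

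If $r\le2$, Cauchy–Schwarz gives
$$\Big(\frac1N\sum_i|r_i-r|\Big)^2\le\frac1N\sum_i(\sqrt{r_i}-\sqrt r)^2\cdot\frac1N\sum_i(\sqrt{r_i}+\sqrt r)^2\le2\sqrt r\,\Delta\cdot4r\le23\Delta.$$
The positive parts make up half of the sum of absolute values, so $\frac1N\sum_i(r_i-r)^+\le3\sqrt\Delta$. Define
$$\eta=\frac\nu{s_j}+\frac{\mathbb I_{\{r\le2\}}}b\sum_i(r_i-r)^+.$$
By (13), Jensen's inequality and the choice of $J$,
$$\mathbb E\eta\le\frac Nb\Big(\frac1J+\frac3{\sqrt J}\Big)\le\epsilon.\tag{14}$$

**Step 4: Coupling with independent service.** Fix a cell that is not bad, a scale, and a window with $r\le2$. Only $\psi$ remains random. Each color $y$ that occurs has a single index $\ell(y)$. Its touches activate the link exactly when $\psi(y)\equiv\ell(y)\pmod{s_j}$. These events are independent across colors, and each has probability $1/s_j$.

Let $S_i'$ count the activations in block $i$ that come from colors that are not shared. The $S_i'$ depend on disjoint sets of colors, so they are independent. Moreover,
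$$\mathbb ES_i'\le r_i/b,\qquad \mathbf P[\mathbf S'\ne\mathbf S]\le\nu/s_j.$$
Whenever $r_i>r$, independently replace $S_i'$ by zero with probability $1-r/r_i$. This changes $S_i'$ with probability at most $(r_i-r)/b$.

The resulting vector has independent coordinates with means at most $r/b$, and it differs from $\mathbf S$ with probability at most $\eta$. Since $G\ge0$, property (5) gives
$$\mathbb E_\psi G(\mathbf S)\ge c(2-r)-\epsilon-2c(\epsilon+\eta).$$

This inequality also holds when $r>2$, because its right side is then negative. For a bad cell it holds after subtracting a further $2c$. Averaging, and using $\mathbb Er=1$, (12) and (14), we obtain
$$\mathbb EG(\mathbf S)\ge c-\epsilon-8c\epsilon\ge c(1-9\epsilon).\qquad∎$$

### D. Proof of Theorem 3

Fix an integer $p\ge2$, and put $\theta=1/p$. Let $D$ be the least multiple of $2p$ with $D\ge3/\mu$. Reserve every $p$th slot. Draw $D/p$ sets from the stationary policy once, and repeat them cyclically in the reserved slots. Use fresh draws in all other slots. A link lies in a repeated set with probability at least $1-e^{-3\theta}$.

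Suppose a link lies in no repeated set. Give it the least period $D'$ that is divisible by $p$ and satisfies $(1-\theta)\mu D'\ge z_\kappa$. We apply (1) with time counted in unreserved slots. A wait of $T$ such slots lasts at most $T/(1-\theta)+1$ actual slots. The link therefore has
$$D'(\kappa+\bar Q)\le\frac{c_\kappa}{(1-\theta)\mu}+O(p).$$

Suppose instead that the link lies in a repeated set. Give it period $D/2$, with every second packet generated just before one fixed repeated activation. That activation always removes a packet. Apart from one extra packet in that slot, the queue is no longer than the queue of the remaining packets, which have period $D$, served in unreserved slots only. By (1),
$$\frac D2(\kappa+\bar Q)\le\frac{h(\theta)}\mu+O(p),\qquad h(\theta)=\frac12\Big(3\kappa+\frac1{(1-\theta)\,\sigma(3-3\theta)}\Big).$$

Since $1-e^{-2.82}>0.94$, we have $\sigma(3)>0.94$. Hence $h(0)<2.04$ for $\kappa=1$, and $h(0)<1.29$ for $\kappa=\frac12$. In both cases $3h(0)<2c_\kappa$.

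For small $\theta$ we have $h(\theta)<c_\kappa$, and so $\mathbb EV_\kappa\le\Phi(\theta)/\mu+O(p)$, where
$$\Phi(\theta)=e^{-3\theta}\frac{c_\kappa}{1-\theta}+(1-e^{-3\theta})h(\theta).$$
Now $\Phi(0)=c_\kappa$ and $\Phi'(0)=3h(0)-2c_\kappa<0$. A sufficiently large fixed $p$ proves the result. ∎

### E. Proof of Theorem 4

Put $c_0=\frac32+\sqrt2$, so that $4/c_0=24-16\sqrt2$.

**The guarantee.** Condition on an open-loop schedule, and choose horizons along which its activation frequencies converge to some $\mathbf f\in\mathcal F$. Fix a link, and put $\mu=\gamma_ef_e$. Let $a(t)$ indicate a generation in slot $t$, and let $y(t)$ indicate an activation with a good channel. For every $M$ and $t>M$,
$$Q(t)\ge a(t-1)+\max_{0\le s\le M}\sum_{l=1}^s\big(a(t-l-1)-y(t-l)\big).$$

The right side is bounded and convex in the $y$'s, and the $a$'s are i.i.d. and independent of the $y$'s. When we average over time and channel states, Jensen's inequality lets us replace each $y$ by its average, which tends to $\mu$. Apply the reverse Fatou lemma, and let $M\to\infty$. This gives $\bar Q\ge\lambda+\mathbb EW$, where $W$ is the supremum of a random walk with increments $a-\mu$.

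If $\lambda\ge\mu$, then $W$ is infinite unless $\lambda=\mu=1$. In that case the peak age is at least $2\ge c_0-1$.

If $\lambda<\mu$, then $W$ has finite variance and has the same law as $(W+a-\mu)^+$. Let $I=(W+a-\mu)^-$. Then $0\le I\le\mu$ and $\mathbb EI=\mu-\lambda$. Comparing second moments gives
$$\mathbb EW=\frac{\mathbb E(a-\mu)^2-\mathbb EI^2}{2(\mu-\lambda)}\ge\frac{\lambda(1-\mu)}{2(\mu-\lambda)}.$$
The peak age of the link is therefore at least
$$1+\frac1\lambda+\frac{1-\mu}{2(\mu-\lambda)}\ \ge\ 1+\frac{\big(1+\sqrt{(1-\mu)/2}\big)^2}\mu\ \ge\ \frac{c_0}\mu-1,$$
by Cauchy–Schwarz and $\sqrt{1-\mu}\ge1-\mu$. Thus $A^{{\rm p}*}_{\mathcal{OB}}\ge c_0\Omega^*-1$.

By [1, Section IV-B], a link with Bernoulli service of rate $\mu_e$ and Bernoulli generation of rate $\mu_e/2$ has peak age $4/\mu_e-1$. The SPP therefore has $A^{\rm p}\le4\Omega^*$, which proves the guarantee.

**Lemma 2 for Bernoulli sources.** Define
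$$G_{\mathcal B}(\mathbf S)=\inf\ \tau\big(1+\mathbb E_{\mathbf a}F(\mathbf a,\mathbf S)\big),$$
where the infimum is over $\tau>0$ and all laws of i.i.d. nonnegative integers $a_i$ with mean $1/(b\tau)$. We claim that $(G_{\mathcal B},4)$ has property (5) for large $H,b,N$. We follow the steps of Appendix B with $\epsilon/2$ in place of $\epsilon$.

In Step 1, Jensen's inequality gives (9) with $\mathbb E_{\mathbf a}q_i$ in place of $q_i$. Both extreme ranges are covered, since $10>8$.

For $\tau\in[\frac14,10]$, round $\tau$ up to a multiple $\tau'$ of $1/N$. The function $F$ is convex and nondecreasing in each $a_i$. Replacing the $a_i$ by Bernoulli variables of mean $1/(b\tau')$ therefore does not increase its expectation. Replacing the outer factor $\tau$ by $\tau'$ then adds at most $(L+1)/N$. It suffices to treat these at most $10N$ sources.

In Step 2, let $\Gamma_k$ be a sum of $k$ independent unit exponentials. The limiting queue is now M/M/1, with mean length $1/(z-1)$ for $z=r\tau'>1$. Since
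$$\tau'\Big(1+\frac1{z-1}\Big)=\frac{z^2}{r(z-1)}\ge\frac4r,$$
inequality (10) holds with $\kappa=1$ and $c=4$.

In Step 3, also couple the $a_i$ with a Poisson process of rate $1/\tau'\le4$, and take its points as the generation times. Then $\mathbb EX=\rho_M(r\tau')$. The bound for the second event becomes $20(L+1)/b^2$, and the other three bounds still hold.

In Step 4, $\mathbb E_{\mathbf a}F$ has the same bounded differences, and the union bound is over at most $10N$ functions. This proves the claim.

**Hardness.** Build the network of Section IV-B with these $H,b,N$. Suppose the game has value at most $\delta$, and condition on an open-loop schedule. For a link of scale $j$, the generation counts in the blocks are i.i.d. with mean $1/(b\tau)$, where $\tau=1/(\lambda P_j)$.

The argument for (7) now applies in expectation, with $G_{\mathcal B}$ in Lemma 3. The variables $q_i$ are bounded, so the reverse Fatou lemma gives
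$$A^{{\rm p}*}_{\mathcal{OB}}\ge4(1-9\epsilon)\Lambda.$$

If the game has value $1$, use the cyclic schedule of Section IV-C. Give each link of scale $j$ the rate $\rho/P_j$, where $\rho=2-\sqrt2$. Divide time into cycles of $P_j$ slots, each beginning with a round in which the link is activated. Its queue can only grow if that activation is restricted to packets generated before the cycle.

Under this restriction, the queue length $Y$ at the start of a cycle evolves as $Y'=(Y-1)^++X$, where $X$ is binomial with mean $\rho$. In steady state,
$$\mathbf P[Y>0]=\rho,\qquad \mathbb E(Y-1)^+=\frac{\mathbb E[X(X-1)]}{2(1-\rho)}\le\frac{\rho^2}{2(1-\rho)}.$$
Packets generated during the cycle add at most $\rho/2$ to the average queue length, and the packet being served adds at most $\rho n/P_j$. By Lemma 1, the peak age of the link is at most
$$P_j\Big(\frac1\rho+\frac1{2(1-\rho)}\Big)+n=c_0P_j+n.$$
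Hence $A^{{\rm p}*}_{\mathcal{OB}}\le(c_0+\epsilon)\Lambda$. As $\epsilon\to0$, the ratio between the two cases tends to $4/c_0$, and $\Lambda\ge1/\epsilon$ absorbs any fixed additive error. ∎
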